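\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\theta}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Test for parameter change under a fixed proportion of additive outliers:\\ the volatility clustering based approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks whether a change in GARCH parameters can be told apart from outliers that are frequent and that vary over time. We consider the Gaussian GARCH(1,1) model with additive outliers at random times of rate $\ep$. The outliers are independent of the process, and their values are otherwise arbitrary. For every $\ep$ below a constant that depends only on the parameter space, we estimate the parameter at the rate $n^{-1/2+C/\log(1/\ep)}$ and detect changes of that size, up to a logarithmic factor. If $\ep\le n^{-b}$ for some $b>0$, however small, a CUSUM test has the usual Brownian bridge limit and detects changes of order $n^{-1/2}$. For independent normal data, by contrast, the best rate at fixed $\ep$ is at most logarithmic, and the parametric rate is lost beyond $\sqrt n$ outliers. We also show that the restriction on $\ep$ is needed: when the ARCH and GARCH coefficients are small compared with $\ep^2$, outliers can hide a change completely.
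\end{abstract}

\section{Introduction}

An unusual stretch in a series of financial returns admits two explanations. The dynamics may have changed, or outliers may have been added to an unchanged process. The additive outlier model goes back to Fox (1972), and its effects on GARCH inference are described by Carnero et al.\ (2007). Robust estimators, such as those of Muler and Yohai (2008) and Lee and Song (2009), are designed to limit the resulting bias, not to remove it. The leading term of the bias is in general proportional to the outlier rate $\ep$; see Martin and Yohai (1986).

Song and Kang (2019) addressed the choice between the two explanations with a CUSUM test based on the density power divergence. They derived its null distribution for uncontaminated data and examined contaminated data by simulation. In one of their designs, with 3\% additive outliers, the empirical sizes lie between 0.085 and 0.096 at the nominal level 0.05. Tests based on truncation have since been proposed (arXiv:2512.12946). Any method that merely bounds the influence of outliers meets the same obstacle. A bias of order $\ep$ that varies over time looks like a parameter change of order $\ep$, and a test sensitive to changes of order $n^{-1/2}$ reacts to it once $\ep\gg n^{-1/2}$.

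For independent data this obstacle is well understood. Li and Yu (2021) showed that time-varying Huber contamination hides changes whose size does not shrink with $n$; see Tang et al.\ (2026) for the online problem. Additive outliers that are independent of the data are less harmful. Even so, Kotekal and Gao (2024) proved that the minimax rate for a normal variance is $\ep/\log(1+\ep\sqrt n)$ when there are $\ep n>\sqrt n$ of them. Diakonikolas et al.\ (2026) studied the location problem for general base distributions. Dependence is known to help in deconvolution: Gassiat et al.\ (2022) identified a signal with dependent components under noise of unknown law. Their noise has independent components and a fixed distribution, which excludes outliers arranged to imitate a change.

In this study, we show that volatility clustering removes the obstacle. Outliers occur at random times and are independent of the GARCH process, but their values may be chosen by an adversary who knows the parameter, the outlier times and the test. We obtain three results for the GARCH(1,1) model.
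\begin{enumerate}
\item For each sufficiently small fixed $\ep$, estimation and detection are possible at a polynomial rate, whose exponent tends to $1/2$ as $\ep\to0$ (Theorems \ref{T2} and \ref{T3}).
\item With $n^{1-b}$ outliers, for any $b>0$, a CUSUM test has exact asymptotic level and detects changes of order $n^{-1/2}$ (Theorem \ref{T4}).
\item Under the outlier scheme of Song and Kang (2019), if clustering is weak relative to $\ep$, there are changes of fixed size against which no test has any power (Theorem \ref{T5}).
\end{enumerate}

The idea is that a genuine burst of volatility of size $R$ lasts for a time of order $\log R$, so that outliers can imitate it only by occurring many times in a row. We take functions that respond to such bursts and deconvolve them by the law of the GARCH process. The resulting estimating functions are exactly unbiased on every window that contains at least one clean observation. Deconvolving a test function is a classical device (cf.\ Stefanski and Carroll (1990)). The main work is to prove that the outliers cannot cancel the sensitivity of these functions to the parameter.

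Section 2 constructs the estimating functions, and Section 3 derives the estimator and the tests. Section 4 gives the impossibility result, and Section 5 discusses what remains open. All proofs are collected in the Appendix.

\section{Estimating functions immune to additive outliers}

Consider the GARCH(1,1) model
\[
X_t=\sigma_te_t,\qquad \sigma_t^2=\omega+\alpha X_{t-1}^2+\beta\sigma_{t-1}^2,
\]
where $\T=(\omega,\alpha,\beta)'$ and $\{e_t\,|\,t\in\mathbb Z\}$ are i.i.d.\ $N(0,1)$. We write $E_\T$ for expectation under the stationary solution and $\|\cdot\|$ for the maximum norm. With $V_t=p_tZ_t$, the observations $Y_1,\dots,Y_n$ follow one of the two schemes
\[
\text{(I)}\quad Y_t=X_t+V_t,\qquad\qquad \text{(II)}\quad Y_t=X_t+|V_t|\,\mathrm{sign}(X_t).
\]
Scheme (I) is the classical additive outlier model, and (II) is the form used by Song and Kang (2019). The scheme is taken as known, and in either case we write $Y_t=X_t\oplus V_t$. We impose the following conditions.
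\begin{enumerate}
\item[\bf A1.] $\Theta$ is a compact subset of $\Theta^*=\{\T\in(0,\infty)^3: E\log(\alpha e_1^2+\beta)<0\}$.
\item[\bf A2.] The $p_t$ are i.i.d.\ Bernoulli($\ep$), and $\{(p_t,Z_t)\}$ is independent of $\{e_t\}$.
\end{enumerate}
Assumption {\bf A1} permits infinite variance. Under {\bf A2}, the $Z_t$ may be deterministic, arbitrarily large, serially dependent, or functions of the whole sequence $\{p_t\}$. Since $Z_t=0$ is allowed, the actual outlier rate may vary freely over time, and $\ep$ is only a known upper bound for it.

For $u\in[0,\infty)^k$ and $y\in\R^k$, define
\[
\chi_u(y)=\prod_{t=1}^k\cos(u_ty_t)\ \text{ under (I)},\qquad
\chi_u(y)=\prod_{t=1}^k e^{-u_t|y_t|}\ \text{ under (II)},
\]
and let $\varphi_\T(u)=E_\T\chi_u(X)$, where $X=(X_1,\dots,X_k)$. The signs of the $X_t$ are i.i.d., symmetric and independent of $\{|X_t|\}$. Hence, for every $v\in\R^k$,
\begin{equation}\label{factor}
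E_\T\,\chi_u(X\oplus v)=\varphi_\T(u)\chi_u(v).
\end{equation}

Put $K(y)=2\int_0^1(1-u)\cos(uy)\,du=2(1-\cos y)/y^2$ under (I), and $K(y)=e^{-|y|}$ under (II). In both cases $K$ is integrable and 1-Lipschitz, $K(0)=1$, and $0\le K(y)<1$ for $y\ne0$. Take integers $r,L,M\ge2$ and a finite set $U\subset[0,\infty)^r$, to be specified in the Appendix. For $k>r$, $w\in U$ and $R\in\{M^{Lk},M^{2Lk}\}$, let
\begin{equation}\label{G}
G(y)=g_w\Big(\frac{y_1}R,\dots,\frac{y_r}R\Big)\prod_{t=r+1}^k\Big\{1-K\Big(\frac{M^{t-r}y_t}{R}\Big)\Big\},
\qquad g_w(y)=\chi_w(y)\prod_{t=1}^r\{1-K(y_t)\}.
\end{equation}
The factor $g_w$ records the shape of a burst of size $R$. The other factors check that the burst does not die out faster than $M^{-t}$.

Expanding the products gives $G=\int\chi_u\,m(du)$ for a signed measure $m$ of total variation at most $2^k$. It is supported in $[0,CM^k/R]^k$, where $C$ depends only on $U$. We define
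\[
\psi(y;\T)=\int\frac{\chi_u(y)}{\varphi_\T(u)}\,m(du).
\]
Let $\mathbf G_k$ and $\Psi_k$ be the vectors formed by the functions $G$ and $\psi$ as $(w,R)$ runs over its $2|U|$ values.

For $v\in\R^k$, let $\tau(v)$ be the position of the $r$-th zero coordinate of $v$, with $\tau(v)=k+1$ if there are fewer than $r$ zeros. We call a probability measure $Q$ on $\R^k$ \emph{$\gamma$-sparse} if $Q(\tau>j)\le\gamma^j$ for $r\le j\le k$. All procedures in Section 3 rest on the following result.

\begin{theorem}\label{T1}
Under {\bf A1}, there exist $r,L,M,U$ and constants $\gamma\in(0,1)$, $B\ge2$ and $k_0>r$, depending only on $\Theta$, with the following properties. For all $k\ge k_0$ and $\T\in\Theta$, we have $\varphi_\T\ge1/2$ on the support of each $m$, and:
\begin{enumerate}
\item[(i)] $E_\T\Psi_k(X\oplus v;\T)=\mathbf G_k(v)$ for every $v\in\R^k$. This vector has norm at most one, and it vanishes whenever some coordinate of $v$ is zero.
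\item[(ii)] For every $\gamma$-sparse $Q$ and every $\tilde\T$ with $\|\tilde\T-\T\|\le B^{-k}$,
\[
\Big\|\int\big\{E_{\tilde\T}\Psi_k(X\oplus v;\T)-\mathbf G_k(v)\big\}Q(dv)\Big\|\ \ge\ B^{-k}\|\tilde\T-\T\|.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under {\bf A2}, the bias of $\Psi_k$ is at most $\ep^k$, whereas its sensitivity is at least $B^{-k}$. Their ratio tends to zero geometrically when $\ep<1/B$. It is essential that $\gamma$ does not depend on $k$, since this allows $\ep$ to stay fixed while the window grows.
\end{remark}

\section{Tests for parameter change in GARCH models}

We test
\[
H_0:\ \T=\T_0\text{ for all }t\qquad\text{vs.}\qquad H_1:\ \T=\T_0\text{ for }t\le t^*,\ \ \T=\T_1\text{ for }t>t^*,
\]
where $\T_0\ne\T_1$ in $\Theta$ and $t^*$ are unknown. The process is stationary up to $t^*$, and the volatility recursion continues through the change.

We begin with an estimator. Theorem \ref{T1}(ii) is local, so we add a crude global condition. Distinct points of $\Theta$ give distinct laws of $\{|X_t|\}$ (cf.\ Francq and Zako\"ian (2004)), and $\varphi_\T(u)$ is continuous in $\T$. By compactness, there are $d$, a finite set $U_0\subset[0,\infty)^d$ and $c_0>0$ such that, for $\T,\tilde\T\in\Theta$,
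\begin{equation}\label{global}
\max_{u\in U_0}|\varphi_\T(u)-\varphi_{\tilde\T}(u)|\ge c_0\quad\text{whenever }\|\T-\tilde\T\|\ge B^{-k_0}.
\end{equation}
Let $\Psi_0(y;\T)=(\chi_u(y)-\varphi_\T(u))_{u\in U_0}$ and
\[
k_n=\max\Big\{k_0,\ d,\ \Big\lceil\frac{\log n}{2\log(1/\ep)}\Big\rceil\Big\}.
\]
Denote by $\bar\Psi_k(\T)$ the average of $\Psi_k(\cdot\,;\T)$ over the windows of consecutive observations that start at $t=1,\dots,n-k_n+1$. With $\pi_0=2d\ep$ and $\pi_k=\ep^k$ for $k\geq k_0$, define
\begin{equation}\label{est}
\hat\T_n=\argmin_{\T\in\Theta}\ \max_{k\in\{0,k_0,k_0+1,\dots,k_n\}}\big(\|\bar\Psi_k(\T)\|-\pi_k\big)_+ .
\end{equation}
If $n<2k_n$, let $\hat\T_n$ be any point of $\Theta$.

\begin{theorem}\label{T2}
Under {\bf A1}, there are $\ep_0>0$ and $C_0<\infty$, depending only on $\Theta$, such that under $H_0$
\[
\big(E\|\hat\T_n-\T_0\|^2\big)^{1/2}\le\delta(n,\ep):=C_0\,n^{-\frac12+\frac{C_0}{\log(1/\ep)}}
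\]
for all $n$, all $\T_0\in\Theta$, all $\ep\in(0,\ep_0]$ and all outliers satisfying {\bf A2}.
\end{theorem}

Let $\hat\T_j^-$ and $\hat\T_j^+$ be the estimator computed from the first and from the last $2^j$ observations, respectively, and set
\[
T_n=\max_{1\le j\le\log_2(n/2)}\frac{\|\hat\T_j^--\hat\T_j^+\|}{j\,\delta(2^j,\ep)}.
\]

\begin{theorem}\label{T3}
Assume {\bf A1} and {\bf A2} with $\ep\le\ep_0$. Let $n\ge4$ and $a\in(0,1)$. The test that rejects when $T_n>(7/a)^{1/2}$ has size at most $a$. Its power is at least $1-a$ whenever $n^*=\min(t^*,n-t^*)\ge2$ and
\[
\|\T_1-\T_0\|\ge7a^{-1/2}(\log_2n^*)\,\delta(n^*,\ep).
\]
\end{theorem}

When the outlier rate decreases polynomially, a fixed window suffices and the classical limit theory is recovered. Fix $k\ge k_0$, and let $D(\T)$ be the Jacobian matrix of $\tilde\T\mapsto E_{\tilde\T}\Psi_k(X;\T)$ at $\tilde\T=\T$. Define
\[
l(y;\T)=D(\T)'\Psi_k(y;\T)\in\R^3,\qquad \mathcal L_j(\T)=\sum_{t=1}^jl(Y_t,\dots,Y_{t+k-1};\T).
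\]
Let $\Sigma(\T)$ be the long-run covariance matrix of $l(X_t,\dots,X_{t+k-1};\T)$ under $E_\T$. With $n'=n-k+1$, put
\[
\tilde T_n=\max_{1\le j\le n'}\frac1n\Big\|\Sigma(\hat\T_n)^{-1/2}\Big\{\mathcal L_j(\hat\T_n)-\frac j{n'}\mathcal L_{n'}(\hat\T_n)\Big\}\Big\|_2^2 .
\]

\begin{theorem}\label{T4}
Assume {\bf A1} and {\bf A2} with $\ep=n^{-b}$ for some $b>0$, where the law of the outliers may depend on $n$. Let $k\ge k_0$ satisfy $kb>1/2$. Then $D(\T)'D(\T)$ and $\Sigma(\T)$ are positive definite on $\Theta$, and under $H_0$,
\[
\tilde T_n\stackrel{d}{\longrightarrow}\sup_{0\le x\le1}\|B^o_3(x)\|_2^2,
\]
where $B_3^o$ is a three-dimensional standard Brownian bridge. If $\T_1=\T_0+h/\sqrt n\in\Theta$ and $t^*=[nx^*]$ with $0<x^*<1$, then
\[
\tilde T_n\stackrel{d}{\longrightarrow}\sup_{0\le x\le1}\big\|B^o_3(x)-(x\wedge x^*-xx^*)\,\Sigma(\T_0)^{-1/2}D(\T_0)'D(\T_0)h\big\|_2^2 .
\]
\end{theorem}

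\begin{remark}
The rate $n^{-1/2}$ cannot be improved even for clean data, because the Fisher information is $O(n)$. Thus Theorem \ref{T4} is rate optimal, and Theorem \ref{T2} shows that the minimax exponent tends to $1/2$ as $\ep\to0$. For a normal variance under scheme (I), the result of Kotekal and Gao (2024) gives the exponent zero at every fixed $\ep>0$.
\end{remark}

\section{Undetectable changes under weak volatility clustering}

The bound $\ep_0$ depends on $\Theta$. The next theorem shows that this dependence cannot be avoided.

\begin{theorem}\label{T5}
There is an absolute constant $c_*>0$ with the following property. For $\ep\in(0,1)$, let
\[
\Theta_\ep=\{\T:\ |\omega-1|\le c_*\ep,\ \ \alpha,\beta\ge0,\ \ \alpha+\beta\le c_*\ep^2\}.
\]
Consider scheme (II). For all $n$, $t^*$ and $\T_0,\T_1\in\Theta_\ep$, there are two outlier sequences satisfying {\bf A2} such that $(Y_1,\dots,Y_n)$ has the same law under $H_0$ with the first sequence as under $H_1$ with the second. Hence no test has worst-case power greater than its size.
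\end{theorem}

\begin{remark}
Take $\Theta=[1,1+\eta]\times[\eta,2\eta]^2$ with $\eta$ small. Changes are detectable at a polynomial rate when $\ep$ is small enough, whereas no change within $\Theta$ is detectable when $\ep\ge2(\eta/c_*)^{1/2}$. The problem therefore has a phase transition at a positive outlier rate. Taking $\alpha=\beta=0$ in Theorem \ref{T5} also shows that Theorem \ref{T3}, and Theorem \ref{T4} with $b<1/2$, have no counterpart for independent data.
\end{remark}

\section{Concluding remark}

We have shown that, in the GARCH(1,1) model, parameter changes of nearly parametric size can be separated from a fixed proportion of additive outliers with arbitrary values. The separation comes from volatility clustering and can fail when clustering is weak.

Several questions remain. The constants $\ep_0$ and $C_0$ come from compactness arguments and are not explicit. The procedures use rare bursts, and we make no claim about their performance at the usual sample sizes. We do not know the critical outlier rate, or whether the term $C_0/\log(1/\ep)$ in the exponent is necessary for small $\ep$. Higher orders, unknown innovation laws and outliers that depend on the process are not covered.

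\section{Appendix}

Under scheme (II), all our statistics depend on absolute values only. In that case we write $X_t,V_t,Y_t$ for $|X_t|,|V_t|,|Y_t|$ from now on, so that $Y_t=X_t+V_t$ in both schemes.

Fix a compact neighborhood $\Theta^+\subset\Theta^*$ of $\Theta$. Let $A_t=\alpha e_t^2+\beta$, so that $\sigma_{t+1}^2=\omega+A_t\sigma_t^2$, and let $\mathsf a(z)=EA_1^{z/2}$. On $[0,\infty)$ this function is strictly convex and unbounded, with $\mathsf a(0)=1$ and $\mathsf a'(0)<0$. Hence $\mathsf a(\kappa)=1$ has a unique positive root $\kappa=\kappa(\alpha,\beta)$, which is smooth in $(\alpha,\beta)$. With extrema taken over $\Theta^+$, set
\[
s=\tfrac12\min(1,\min\kappa),\qquad \varrho=\max\mathsf a(s)<1,\qquad r_0=1+\max\kappa,\qquad r=\lceil4r_0+4\rceil,
\]
and choose $L\ge2$ so that $(\kappa+s/4)(1-1/L)\ge\kappa+s/8$ on $\Theta^+$.

The constants $C,c>0$ may change from line to line. They are uniform over $\Theta^+$ and do not depend on $k$ or $v$. In Lemmas \ref{L1}--\ref{L5} they do not depend on $M$ either. The symbol $\pa_h$ denotes the derivative in $\T$ along a unit vector $h=(h_\omega,h_\alpha,h_\beta)'$.

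Let $x_0=\min(0,\frac12\log\min\omega)-1$, so that $\log\sigma_1\ge x_0+1$. Let $E^x_\T$ be expectation for the process started from $\log\sigma_1=x$. For a bounded measurable function $F$ on $\R^k$, put
\[
H_F(x;\T)=E^x_\T F(X),\qquad |F|_x=\{E^x_\T F(X)^2\}^{1/2}.
\]

\begin{lemma}\label{L1}
The following hold for $\T\in\Theta^+$ and $x\ge x_0$.
\begin{enumerate}
\item[(a)] $E_\T\sigma_1^{\kappa-\eta}\le C_\eta$ for $0<\eta<2s$. With the innovations held fixed, the first two $\T$-derivatives of $\log\sigma_1$ have bounded moments of every order.
\item[(b)] All partial derivatives of $H_F$ in $(x,\T)$ of order at most five are bounded by $Ck^C|F|_x$. Moreover, $\pa_hH_F=\sum_{t\le k}E_\T^x[FS_t]$, where the $S_t$ are martingale differences with $E^x_\T|S_t|^p\le C_p$ for all $p\geq 1$.
\item[(c)] $E_\T F$ is twice continuously differentiable, with second derivatives bounded by $Ck^C\sup|F|$. Moreover, $\pa_hE_\T F=E_\T[FS]$, where $S$ does not depend on $F$, $E_\T S=0$ and $\|S\|_{L^p}\le C_p\sqrt k$.
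\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sigma_1^2=\omega\sum_{j\ge0}\Pi_j$, where $\Pi_0=1$ and $\Pi_j=A_0\cdots A_{1-j}$. The moment bound follows from $\mathsf a(\kappa-\eta)<1$, by Minkowski's inequality or subadditivity. A derivative of $\sigma_1^2$ of order at most two, divided by $\sigma_1^2$, is bounded by $C\sum_j(1+j)^2\min(1,\Pi_j)$. For $p\geq1$, $E\min(1,\Pi_j)^p\le\mathsf a(s)^j$, which gives the claim. The majorant increases in $(\alpha,\beta)$, so it also provides the local domination needed to differentiate under expectations.

(b) Given $x$, the log-density of $X$ is $-\sum_t\{\log\sigma_t+X_t^2/(2\sigma_t^2)\}$ up to a constant, where
\[
\sigma_t^2=\sum_{j=0}^{t-2}\beta^j(\omega+\alpha X_{t-1-j}^2)+\beta^{t-1}e^{2x}.
\]
With the data held fixed, derivatives of $\sigma_t^2$ of order at most five are bounded by $Ct^5\sigma_t^2$. The corresponding derivatives of the density, divided by the density, are therefore bounded by $Ck^C(1+\sum_te_t^2)^5$. The Cauchy--Schwarz inequality gives the first claim.

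The scores are $S_t=(e_t^2-1)\pa_h\sigma_t^2/(2\sigma_t^2)$. The ratios $\pa_\omega\sigma_t^2/\sigma_t^2$ and $\pa_\alpha\sigma_t^2/\sigma_t^2$ are bounded, and
\[
\frac{\pa_\beta\sigma_t^2}{\sigma_t^2}=\sum_{j=1}^{t-1}\frac{\beta^{j-1}\sigma_{t-j}^2}{\sigma_t^2}\le\frac1\beta\sum_{j=1}^{t-1}\prod_{i=1}^j\frac{\beta}{A_{t-i}}.
\]
The right side is bounded in $L^p$ because $\|\beta/A_1\|_{L^p}<1$.

(c) Differentiate $E_\T F=E\,H_F(\log\sigma_1(\T);\T)$ using (a) and (b). This gives
\[
S=\sum_tS_t+(\pa_h\log\sigma_1)\sum_t(e_t^2-1)\frac{\beta^{t-1}\sigma_1^2}{\sigma_t^2}.
\]
Since $\beta^{t-1}\sigma_1^2\le\sigma_t^2$, Burkholder's inequality yields the moment bound.
\end{proof}

The next lemma is a version of the tail expansion of Kesten (1973) and Goldie (1991) that can be differentiated in $\T$. Let $W_R(x)=\min(1,e^x/R)^{r_0}$. Let $\zeta:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,x_0]$ and to one on $[x_0+1,\infty)$.

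\begin{lemma}\label{L2}
There are $\eta>0$ and a positive $C^1$ function $\mathsf c(\T)$ with $\pa_\omega\log\mathsf c=\kappa/(2\omega)$ such that the following holds. If $R\ge1$ and $|F|_x\le NW_R(x)$ for all $x\ge x_0$, then
\[
\pa_hE_\T F=\mathsf c(\T)\int\zeta(x)\big\{\pa_hH_F+(\pa_h\log\mathsf c-x\,\pa_h\kappa)H_F\big\}e^{-\kappa x}dx+O(k^CNR^{-\kappa-\eta}).
\]
\end{lemma}
\begin{proof}
For $0<\re z<\kappa$, stationarity gives $(1-\mathsf a(z))E_\T\sigma_1^z=\mathsf b(z)$, where
\[
\mathsf b(z)=E_\T\big[(\omega+A_1\sigma_1^2)^{z/2}-(A_1\sigma_1^2)^{z/2}\big]=\frac z2\int_0^\omega E_\T(y+A_1\sigma_1^2)^{z/2-1}dy.
\]
Here $\beta\omega\le y+A_1\sigma_1^2\le\sigma_2^2$. By Lemma \ref{L1}(a) and H\"older's inequality, $\mathsf b$ is analytic on $s\le\re z\le\kappa+1$, and there $|\mathsf b|+|\pa_h\mathsf b|\le C(1+|z|)^2$.

On this strip, $\mathsf a(z)\to0$ uniformly as $|\im z|\to\infty$. This is the Riemann--Lebesgue lemma, since the exponentially weighted densities of $\log A_1$ form a compact subset of $L^1$. Also, $|\mathsf a(z)|<1$ for $s\le\re z\le\kappa$ with $z\ne\kappa$, and $\mathsf a'(\kappa)>0$. By compactness there is $\eta\in(0,1/4]$ such that $\kappa$ is the only zero of $1-\mathsf a$ in $s\le\re z\le\kappa+2\eta$, and $|1-\mathsf a|\ge c$ when $\kappa+\eta/2\le\re z\le\kappa+2\eta$.

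Let $H$ be a fixed function with $|H^{(j)}|\le N'W_R$ on $\R$ for $0\le j\le4$. Integration by parts shows that $\tilde H(z)=\int H(x)e^{-zx}dx$ satisfies $|\tilde H(z)|\le CN'R^{-\re z}|z|^{-4}$ for $s\le\re z\le\kappa+2\eta$. Fourier inversion on $\re z=s$, followed by a shift of the contour, gives
\begin{equation}\label{mellin}
E_\T H(\log\sigma_1)=\mathsf c(\T)\tilde H(\kappa)+\frac1{2\pi i}\int_{\re z=\kappa+\eta}\frac{\tilde H(z)\mathsf b(z)}{1-\mathsf a(z)}dz,\qquad\mathsf c(\T)=\frac{\mathsf b(\kappa)}{\mathsf a'(\kappa)}>0.
\end{equation}
The line of integration can be kept fixed while $\T$ varies locally. Thus the last term and its $\T$-derivative are both $O(N'R^{-\kappa-\eta})$. Since $\sigma_1^2$ is proportional to $\omega$, $\mathsf c$ is proportional to $\omega^{\kappa/2}$.

Finally, $E_\T F=E_\T[(\zeta H_F)(\log\sigma_1;\T)]$ depends on $\T$ through $H_F$ and through the law of $\sigma_1$. For the first dependence, apply (\ref{mellin}) to $H=\zeta\pa_hH_F$. For the second, differentiate (\ref{mellin}) with $H=\zeta H_F$ held fixed. By Lemma \ref{L1}(b), we may take $N'=Ck^CN$ in both cases.
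\end{proof}

We next show that clean bursts carry information in every direction $h$. Two scales are needed because, at a single scale, a change in $\omega$ can be offset by a change in the tail index $\kappa$.

\begin{lemma}\label{L3}
There are a finite set $U\subset[0,\infty)^r$ and $c_1>0$ such that, for all sufficiently large $R_1$, all $\T\in\Theta^+$ and all unit vectors $h$,
\[
\max_{w\in U}\ \max_{R\in\{R_1,R_1^2\}}R^\kappa\,|\pa_hE_\T g_w(X/R)|\ge c_1(1+|\pa_h\kappa|\log R_1).
\]
\end{lemma}
\begin{proof}
The volatility recursion gives $(E_\T^x|X_t|^{2r})^{1/(2r)}\le C^te^x$ for $x\ge x_0$. Since $|g_w(y)|\le\prod_{t\le r}\min(1,|y_t|)$, H\"older's inequality yields
\begin{equation}\label{gbound}
|g_w(\cdot/R)|_x\le C\min(1,e^x/R)^r.
\end{equation}
When $\omega=0$, the same bound holds for all real $x$. Let $P^x$ be the law of $(X_1,\dots,X_r)$ when $\omega=0$ and $\log\sigma_1=x$. Define $\Lambda=\int P^xe^{-\kappa x}dx$ and $\Gamma_w=\int g_w\,d\Lambda$. These depend only on $(\alpha,\beta)$.

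We claim that $\Gamma_w$, $\pa_\alpha\Gamma_w$ and $\pa_\beta\Gamma_w$ are linearly independent as functions of $w$. Suppose that $\lambda\Gamma_w+\pa\Gamma_w=0$ for all $w$, where $\pa=h_\alpha\pa_\alpha+h_\beta\pa_\beta$. The signed measure $\prod_t(1-K(y_t))\,(\lambda\Lambda+\pa\Lambda)(dy)$ is finite by the estimate behind (\ref{gbound}), and it is absolutely continuous. Under (I) it is even in each coordinate and has zero cosine transform. Under (II) it has zero Laplace transform. Hence $\lambda\Lambda+\pa\Lambda=0$.

Now $\Lambda(|y_1|>y)=y^{-\kappa}E|e_1|^\kappa/\kappa$ for all $y>0$. Comparing the coefficients of $y^{-\kappa}\log y$ and $y^{-\kappa}$ gives $\pa\kappa=0$ and then $\lambda=0$. Next, for real $\xi$,
\[
\int_{|y_1|>1}|y_2/y_1|^{2i\xi}\,d\Lambda=\kappa^{-1}E|e_2|^{2i\xi}\;E\big[|e_1|^\kappa(\alpha+\beta e_1^{-2})^{i\xi}\big].
\]
The factor $E|e_2|^{2i\xi}$ is a nonzero multiple of a value of the gamma function, so it does not vanish. Applying $\pa$ gives
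\[
E\Big[|e_1|^\kappa\,\frac{h_\alpha e_1^2+h_\beta}{\alpha e_1^2+\beta}\,(\alpha+\beta e_1^{-2})^{i\xi}\Big]=0\quad\text{for all }\xi\neq0 .
\]
Since $\alpha+\beta e_1^{-2}$ determines $|e_1|$, uniqueness of Fourier transforms forces $h_\alpha=h_\beta=0$. This proves the claim. By continuity and compactness, there is a finite set $U$ such that, on $\Theta^+$ and for all $\lambda$ and $h$,
\begin{equation}\label{rank}
\max_{w\in U}|\lambda\Gamma_w+\pa_h\Gamma_w|\ge c(|\lambda|+|h_\alpha|+|h_\beta|).
\end{equation}

Apply Lemma \ref{L2} to $F=g_w(\cdot/R)$. By scaling, $H_F(x+\log R;\T)=E^x_{(\omega/R^2,\alpha,\beta)}g_w(X)$. For fixed $x$, as $R\to\infty$, this function and its $(\alpha,\beta)$-derivatives converge uniformly in $\T$ to their values at $\omega=0$, and its $\omega$-derivative tends to zero. Lemma \ref{L1}(b) and (\ref{gbound}) allow dominated convergence. With $\lambda(R)=\pa_h\log\mathsf c-\pa_h\kappa\log R$, we obtain, uniformly in $\T$ and $h$,
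\[
R^\kappa\pa_hE_\T g_w(X/R)=\mathsf c(\T)\{\lambda(R)\Gamma_w+\pa_h\Gamma_w\}+o(1+|\pa_h\kappa|\log R).
\]
We have $|\lambda(R_1)|+|\lambda(R_1^2)|\ge c(|\pa_h\log\mathsf c|+|\pa_h\kappa|\log R_1)$. Since $\pa_\omega\log\mathsf c\ge c$, we also have $|\pa_h\log\mathsf c|+|h_\alpha|+|h_\beta|\ge c$. The lemma now follows from (\ref{rank}).
\end{proof}

From now on, $U$ is the set in Lemma \ref{L3} and $M\ge16/\min\sqrt\beta$. We let $G$ be one of the functions (\ref{G}), with scale $R$ and measure $m$. Note that $2^k\le R\le M^{2Lk}$. The point of the following bound is that $N(v)$ does not otherwise depend on $k$ or on the sizes of the outliers.

\begin{lemma}\label{L4}
There is a constant $C_M\geq1$, depending on $M$, such that for all $v\in\R^k$,
\[
\big|\pa_hE_\T G(X+v)-\pa_hE_\T g_w(X/R)\big|\le N(v)R^{-\kappa}(1+|\pa_h\kappa|\log R),
\]
where $N(v)=CM^{-1/8}$ if $\tau(v)=r$, and $N(v)=C_M^{\tau(v)}$ otherwise.
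\end{lemma}
\begin{proof}
Let $F(X)=G(X+v)-g_w(X/R)$, and let $K_t=K(M^{t-r}(X_t+v_t)/R)$ for $t>r$. Under $E^x_\T$, the conditional density of $X_t$ given the past is at most $1/\sigma_t\le\beta^{-(t-1)/2}e^{-x}$. Hence $|K_t|_x^2\le CRe^{-x}(M\sqrt\beta)^{-(t-r)}$, whatever the value of $v_t$. Summing gives
\begin{equation}\label{Kt}
\sum_{j\ge t}|K_j|_x\le C(Re^{-x})^{1/2}M^{-1/2}4^{-t},\qquad t>r.
\end{equation}
We first show that, for $x\ge x_0$,
\begin{equation}\label{Fx}
|F|_x\le N_0\min(1,e^x/R)^{r/2-1/4},
\end{equation}
with $N_0=CM^{-1/4}$ if $\tau=r$ and $N_0=C_M^\tau$ otherwise. There are three cases.
\begin{itemize}
\item If $\tau=r$, then $v_1=\dots=v_r=0$, so $|F|\le|g_w(X/R)|$ and $|F|\le\sum_{j>r}K_j$. Take the geometric mean of (\ref{gbound}) and (\ref{Kt}).
\item If $r<\tau\le k$, let $t_1<\dots<t_r=\tau$ be the first $r$ zeros of $v$. Then $|G(X+v)|\le\prod_i\min(1,M^\tau|X_{t_i}|/R)$. As in (\ref{gbound}), we get $|F|_x\le(CM)^{r\tau}\min(1,e^x/R)^r$.
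\item If $\tau=k+1$, use $|F|\le2\le2(Re^{-x_0})^r\min(1,e^x/R)^r$ and $R\le M^{2Lk}$.
\end{itemize}

For $t>r$, let $F_t$ be obtained from $F$ by deleting the factors of $G$ with index at least $t$. It depends only on $X_1,\dots,X_{t-1}$, so $E_\T^x[F_tS_t]=0$. Also $|F-F_t|\le\sum_{j\ge t}K_j$. Therefore
\[
|E_\T^x[FS_t]|\le C\min(|F|_x,|F-F_t|_x)\le C|F|_x^{1/2}(Re^{-x})^{1/4}2^{-t}.
\]
For $t\le r$ we use $|E_\T^x[FS_t]|\le C|F|_x$. Since $|F|_x\le2$ and $r/4-3/8\ge r_0$, Lemma \ref{L1}(b) and (\ref{Fx}) give
\[
|F|_x+|H_F|+|\pa_hH_F|\le C|F|_x^{1/2}(1+Re^{-x})^{1/4}\le CN_0^{1/2}W_R(x).
\]
Insert this bound in Lemma \ref{L2}. The conclusion follows, after enlarging $C_M$, from $k^CR^{-\eta}\le C$ and
\[
\int W_R(x)(1+|x\,\pa_h\kappa|)e^{-\kappa x}dx\le CR^{-\kappa}(1+|\pa_h\kappa|\log R).\qedhere
\]
\end{proof}

It remains to control the division by $\varphi_\T$.

\begin{lemma}\label{L5}
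For all sufficiently large $k$, $\varphi_\T\ge1/2$ on the support of $m$. If in addition $\tau(v)\le k$, then
\[
\Big|\int\chi_u(v)\frac{\pa_h\varphi_\T(u)}{\varphi_\T(u)}m(du)-\pa_hE_\T G(X+v)\Big|\le Ck^CR^{-\kappa-s/8}.
\]
\end{lemma}
\begin{proof}
Let $\rho=R/M^k$, so that $\rho\ge R^{1-1/L}$ and $\rho\ge2^k$. On the support of $m$,
\[
0\le1-\varphi_\T(u)\le\sum_tE_\T\min(2,u_t|X_t|)\le Ck\rho^{-s},
\]
which proves the first claim. Fix an integer $J\ge2(r_0+1)/s$ and write
\[
\frac1\varphi=\sum_{j=0}^{J-1}(1-\varphi)^j+\frac{(1-\varphi)^J}{\varphi}.
\]
By Lemma \ref{L1}(c), the last term contributes at most $Ck^C2^k\rho^{-sJ}\le Ck^CR^{-r_0}$ to the integral. By (\ref{factor}), the term $j=0$ contributes exactly $\pa_hE_\T G(X+v)$.

The other terms are fixed linear combinations of $\varphi^i-1$, $1\le i<J$. Let $X^*$ be the sum of $i$ independent copies of $X$, independent of $(X,S)$. By (\ref{factor}), Lemma \ref{L1}(c) and $ES=0$,
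\[
\int\chi_u(v)\,\pa_h\varphi\,(\varphi^i-1)\,m(du)=E[S\nabla],\qquad\nabla=G(X+X^*+v)-G(X+v)-G(X^*+v).
\]
Put $\xi=\min(1,\|X\|/\rho)$ and $\xi_*=\min(1,\|X^*\|/\rho)$. The function $G$ is bounded by one and is $(Ck/\rho)$-Lipschitz. Since $v$ has at least $r$ zeros, $|G(y+v)|\le\min(1,\|y\|/\rho)^r$. It follows that $|\nabla|\le Ck\min(\xi,\xi_*)$ and $|\nabla|\le C\max(\xi,\xi_*)^r$. Taking the geometric mean, and using $s\le1/2$ and $\kappa\le r/2$, we get
\[
|\nabla|\le Ck\big(\xi^s\xi_*^{\kappa-s/2}+\xi_*^s\,\xi^{\kappa-s/2}\big).
\]
Independence and Lemma \ref{L1}(a) give $E|\nabla|\le Ck^3\rho^{-\kappa-s/2}$. Since $|\nabla|\le3$, H\"older's inequality with a high moment of $S$ yields $|E[S\nabla]|\le Ck^C\rho^{-\kappa-s/4}$. By the choice of $L$, this is at most $Ck^CR^{-\kappa-s/8}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}}.\\
Part (i) follows from (\ref{factor}) and (\ref{G}). For (ii), consider one component of $\Psi_k$ and put
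\[
f(\tilde\T)=\int E_{\tilde\T}\psi(X+v;\T)\,Q(dv)=\iint\chi_u(v)\frac{\varphi_{\tilde\T}(u)}{\varphi_\T(u)}\,m(du)\,Q(dv).
\]
When $\tau(v)=k+1$, the left side in Lemma \ref{L5} is still at most $Ck2^k$, by Lemma \ref{L1}(c). Since $Q$ is $\gamma$-sparse, Lemmas \ref{L4} and \ref{L5} give
\[
\frac{R^\kappa|\pa_hf(\T)-\pa_hE_\T g_w(X/R)|}{1+|\pa_h\kappa|\log R}
\le CM^{-1/8}+\sum_{j\ge r}C_M^{j+1}\gamma^j+Ck^C2^{-ks/8}+Ck\big(2\gamma M^{2Lr_0}\big)^k.
\]
Choose first $M$ large, then $\gamma$ small, and then $k_0$ large, so that the right side is at most $c_1/4$ for all $k\ge k_0$. Apply Lemma \ref{L3} with $R_1=M^{Lk}$, noting that $\log R\le2\log R_1$. For every unit vector $h$, some component then satisfies
\[
|\pa_hf(\T)|\ge\tfrac12c_1M^{-2Lr_0k}.
\]
By Lemma \ref{L1}(c), the second derivatives of $f$ are at most $Ck^C2^k$ on $\Theta^+$. Take $B$ so large that the $B^{-k_0}$-neighborhood of $\Theta$ lies in $\Theta^+$ and $\frac12c_1M^{-2Lr_0k}\ge(1+Ck^C2^k)B^{-k}$ for all $k\ge k_0$. Taylor's theorem along $\tilde\T-\T$, together with (i), proves (ii). \hfill$\Box$\medskip

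The following lemma controls the sampling error. Let $\mathcal P_j=E[\,\cdot\,|e_i,i\le j]-E[\,\cdot\,|e_i,i<j]$.

\begin{lemma}\label{L6}
Let $\{X_t\}$ follow $H_0$ or $H_1$. Let $\xi_t=f_t(X_t,\dots,X_{t+k-1})$, where the $f_t$ are nonrandom, $|f_t|\le C$ and $|f_t(x)-f_t(\tilde x)|\le C\sum_i|x_i-\tilde x_i|$. Then $\|\mathcal P_{t-i}\xi_t\|_{L^2}\le C\varrho^{i_+/2}$, and
\begin{equation}\label{doob}
\Big\|\max_{j\le n}\Big|\sum_{t=1}^j(\xi_t-E\xi_t)\Big|\Big\|_{L^2}\le2\sum_{i>-k}\Big(\sum_{t=1}^n\|\mathcal P_{t-i}\xi_t\|_{L^2}^2\Big)^{1/2}\le Ck\sqrt n.
\end{equation}
Under $H_1$, $|E\xi_t-E_{\T_1}f_t(X)|\le C\varrho^{t-t^*}$ for $t>t^*$.
\end{lemma}
\begin{proof}
Subadditivity gives $E\sigma_{t+1}^s\le C+\varrho E\sigma_t^s$, so $\sup_tE\sigma_t^s\le C$. Suppose two solutions share their innovations and parameters from some time on. The difference of their squared volatilities is then multiplied by $A_t$ at each step. After $i$ steps, their observations therefore satisfy $E|X_t-\tilde X_t|^s\le C\varrho^i$.

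Replacing $e_{t-i}$ by an independent copy now gives the bound on $\mathcal P_{t-i}\xi_t$. Comparison with the stationary $\T_1$-solution gives the last claim. Finally, $\xi_t-E\xi_t=\sum_{i>-k}\mathcal P_{t-i}\xi_t$, and Doob's inequality for each fixed $i$ gives (\ref{doob}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}.\\
For $\ep_0\le e^{-1}$, the case $n<2k_n$ occurs only for bounded $n$ and is absorbed in $C_0$. Assume $n\ge2k_n$. Let $Q_k$ be the empirical law of the windows of $\{V_t\}$ that enter $\bar\Psi_k$, and put
\[
\mu_k(\T)=\int E_{\T_0}\Psi_k(X+v;\T)\,Q_k(dv).
\]
Define $\Delta$ as the sum of two groups of terms. The first consists of $\sup_\T\|\bar\Psi_k(\T)-\mu_k(\T)\|$ for the values of $k$ in (\ref{est}). The second consists of the absolute differences between the empirical frequency over $t$ and the probability of each of the following events, for $j\le k_n$: the variables $p_t,\dots,p_{t+j-1}$ are all one; at least one of them is one; fewer than $r$ of them are zero.

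For $k\ge k_0$, each component of $\bar\Psi_k(\T)-\mu_k(\T)$ is bounded, uniformly in $\T$, by
\[
2\int\big|\operatorname{ave}_t\{\chi_u(Y_t,\dots,Y_{t+k-1})-\varphi_{\T_0}(u)\chi_u(V_t,\dots,V_{t+k-1})\}\big|\ |m|(du).
\]
Lemma \ref{L6}, applied conditionally on the outliers, bounds this quantity and also the term $k=0$. The second group involves averages of $k_n$-dependent indicators. Hence
\begin{equation}\label{Delta}
\|\Delta\|_{L^2}\le C^{k_n}n^{-1/2}.
\end{equation}

By Theorem \ref{T1}(i) and (\ref{factor}), $\|\mu_k(\T_0)\|\le\pi_k+2\Delta$. The criterion in (\ref{est}) is thus at most $3\Delta$ at $\T_0$, and so also at $\hat\T_n$. Consequently, for every $k$ in (\ref{est}),
\begin{equation}\label{basic}
\|\mu_k(\hat\T_n)-\mu_k(\T_0)\|\le2\pi_k+6\Delta.
\end{equation}

Take $\ep_0\le\min\{(\gamma/4)^r,\ c_0/(8d),\ B^{-3}/4\}$ and suppose first that
\begin{equation}\label{good}
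12\Delta\le\min(c_0/2,\ \gamma^{k_n},\ B^{-2k_n}).
\end{equation}
For $r\le j\le k$, we have $Q_k(\tau>j)\le2^j\ep^{j-r+1}+\Delta\le(2\ep^{1/r})^j+\Delta\le\gamma^j$. Thus $Q_k$ is $\gamma$-sparse for $k_0\le k\le k_n$. By (\ref{basic}) with $k=0$ and (\ref{global}), $\|\hat\T_n-\T_0\|\le B^{-k_0}$.

Suppose that $\|\hat\T_n-\T_0\|\le B^{-k}$ for some $k_0\le k\le k_n$. Theorem \ref{T1}(ii) with $\T=\hat\T_n$ and $\tilde\T=\T_0$, combined with (\ref{basic}), gives
\[
\|\hat\T_n-\T_0\|\le B^k(2\ep^k+6\Delta).
\]
If $k<k_n$, the right side is at most $B^{-k-1}$. By induction, the last display holds for $k=k_n$.

If (\ref{good}) fails, then $\|\hat\T_n-\T_0\|\le\operatorname{diam}\Theta\le C^{k_n}\Delta$. In all cases, $\|\hat\T_n-\T_0\|\le C^{k_n}(\ep^{k_n}+\Delta)$. The theorem follows from (\ref{Delta}), since $\ep^{k_n}\le n^{-1/2}$ and $k_n\le C+\log n/(2\log(1/\ep))$. \hfill$\Box$\medskip

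\noindent{\bf Proof of Theorem \ref{T3}}.\\
The preceding proof also applies, with $\T_1$ in place of $\T_0$, to a segment observed after the change. Indeed, by the last claim of Lemma \ref{L6}, nonstationarity adds at most $C^{k_n}/n$ to $\Delta$ for a segment of length $n$. We take $C_0$ large enough to cover this case.

Under $H_0$, $ET_n^2\le4\sum_jj^{-2}<7$, and Markov's inequality bounds the size. Under $H_1$, take $j=\lfloor\log_2n^*\rfloor$. With probability at least $1-a$,
\[
\|\hat\T_j^--\hat\T_j^+\|\ge\|\T_1-\T_0\|-2a^{-1/2}\delta(2^j,\ep).
\]
Since $\delta(2^j,\ep)\le\sqrt2\,\delta(n^*,\ep)$ and $\sqrt2(\sqrt7+2)<7$, the test rejects on this event. \hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{T4}}.\\
In this proof, constants may depend on $k$, $b$ and $h$. The null hypothesis is the case $h=0$.

Theorem \ref{T1}(ii), with $Q$ the point mass at zero, shows that $D(\T)$ has rank three. By Lemma \ref{L6}, the autocovariances defining $\Sigma(\T)$ decay geometrically and uniformly, so $\Sigma$ is continuous. For clean data, $E_\T\mathcal L_j(\T)=0$. Apply Lemma \ref{L1}(c) to $z'\mathcal L_j(\T)$, in the direction of a unit vector $z$. This gives
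\[
j\,z'D'Dz\le C\sqrt j\,\|z'\mathcal L_j(\T)\|_{L^2}.
\]
Letting $j\to\infty$ shows that $z'\Sigma(\T)z>0$.

Write $D$ and $\Sigma$ for the values at $\T_0$, and use boldface for windows of length $k$. Let $\{X_t^\circ\}$ be the stationary $\T_0$-solution with the same innovations as $\{X_t\}$. The projections of $l(\mathbf X_t^\circ;\T_0)$ are summable in $L^2$ by Lemma \ref{L6}. The invariance principle of Hannan (1979) for such sequences gives
\[
n^{-1/2}\sum_{t\le nx}l(\mathbf X_t^\circ;\T_0)\stackrel{w}{\longrightarrow}\Sigma^{1/2}B_3(x),
\]
where $B_3$ is a standard Brownian motion.

Let $\xi_t=l(\mathbf Y_t;\T_0)-l(\mathbf X_t^\circ;\T_0)$. The quantities $d_t=E|\sigma_t^2-(\sigma_t^\circ)^2|^{s/2}$ satisfy $d_{t+1}\le\varrho d_t+Cn^{-s/4}$, so $\sup_tE|X_t-X_t^\circ|^s\to0$. Also $P(\mathbf V_t\ne0)\le k\ep\to0$. Since $l$ is bounded and Lipschitz,
\[
a_n^2:=n^{-1}\sum_tE[\|\xi_t\|^2\,|\,V]=o_P(1).
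\]
The first inequality in (\ref{doob}) applies to each component of $\xi_t$, conditionally on $V$. It bounds the conditional $L^2$ norm of $n^{-1/2}\max_j\|\sum_{t\le j}(\xi_t-E[\xi_t|V])\|$ by
\[
C\sum_{i>-k}\min(a_n,\varrho^{i_+/2})=o_P(1).
\]

For windows before the change, $E[\xi_t|V]=D'\mathbf G_k(\mathbf V_t)$. At most $k$ windows straddle the change. For $t>t^*$, Lemmas \ref{L1}(c) and \ref{L6} give
\[
E[\xi_t|V]=D'\mathbf G_k(\mathbf V_t)+n^{-1/2}D'Dh+O\big(n^{-1/2}1_{\{\mathbf V_t\ne0\}}+n^{-1}+\varrho^{t-t^*}\big).
\]
By Theorem \ref{T1}(i), $E\sum_t\|\mathbf G_k(\mathbf V_t)\|\le n\ep^k=o(\sqrt n)$. Therefore
\begin{equation}\label{fclt}
n^{-1/2}\mathcal L_{[n'x]}(\T_0)\stackrel{w}{\longrightarrow}\Sigma^{1/2}B_3(x)+(x-x^*)_+D'Dh.
\end{equation}

It remains to replace $\T_0$ by $\hat\T_n$. Here $k_n$ is bounded, and the local change adds only $O(n^{-1/2})$ to $\Delta$ in the proof of Theorem \ref{T2}. Hence $\hat\T_n-\T_0=O_P(n^{-1/2})$. The matrix $\pa_\T l(y;\T)$ is bounded, Lipschitz in $y$, and continuous in $\T$ uniformly in $y$. The coupling above and the ergodic theorem thus give, uniformly in $j$,
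\[
\mathcal L_j(\hat\T_n)-\mathcal L_j(\T_0)=j\,E[\pa_\T l(\mathbf X_1^\circ;\T_0)](\hat\T_n-\T_0)+o_P(\sqrt n).
\]
The term linear in $j$ cancels in $\tilde T_n$. The theorem follows from (\ref{fclt}) and the continuous mapping theorem. \hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{T5}}.\\
In this proof all constants are absolute and $c_*\le1/2$. The signs of the observations are i.i.d., symmetric and independent of their absolute values, so it suffices to match the laws of the latter. We work in the Banach algebra of finite complex measures on $[0,\infty)^n$, with convolution as product, unit $\delta_0$ and total variation norm $\|\cdot\|$. A measure on some of the coordinates is extended by setting the others to zero. Let $P$ be the law of $(|X_1|,\dots,|X_n|)$ under either hypothesis, and let $\omega_t$ be the intercept in force at time $t$. We shall take the logarithm of $P$ by a one-dimensional form of the cluster expansion of statistical mechanics (cf.\ Koteck\'y and Preiss (1986)).

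\emph{Step 1: deconvolution.} Let $q_z(x)=(2/(\pi z))^{1/2}e^{-x^2/(2z)}$ for $x\ge0$, and let $q=q_1$. A function $f$ with $f,f'\in L^1[0,\infty)$ is the convolution of $e^{-x}$ with the measure $f(0)\delta_0+(f+f')dx$. For $f=q$, this measure has Laplace transform $(1+u)\hat q(u)$. The transform has no zero in $\re u\ge0$, because $\hat q(0)=1$ and
\[
u\hat q(u)=\int_0^\infty(1-e^{-ux})(-q'(x))\,dx
\]
has positive real part for $u\ne0$. Since $q(0)>0$, the Paley--Wiener (1934) theorem shows that this measure has a finite convolution inverse on $[0,\infty)$. We can thus write $f=q*\mathcal Df$, where $\mathcal D$ is linear and
\[
\|\mathcal Df\|\le C\int_0^\infty(\|f(x)\|+\|f'(x)\|)\,dx.
\]
The same holds when $f$ takes values in measures on other coordinates. In particular, $\|\mathcal Dq_z-\delta_0\|\le C|z-1|$ for real $z\ge1/2$.

\emph{Step 2: expansion over intervals.} Let $\Omega=\{z\in\mathbb C:|\im z|<\re z-1/8\}$. For $z\in\Omega$, define measures $F_{t,j}(z)$ on the coordinates $t,\dots,j$ by $F_{j,j}(z)=\mathcal Dq_z$ and
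\[
F_{t,j}(z)=\mathcal D\big[x\mapsto q_z(x)\{F_{t+1,j}(\omega+\beta z+\alpha x^2)-F_{t+1,j}(\omega)\}\big],
\]
where $(\omega,\alpha,\beta)$ is the parameter at time $t+1$.

Suppose that $F$ is analytic on $\Omega$ with $\|F(z)\|\le N|z|$. The point $z^+=\omega+\beta z+\alpha x^2$ is at distance at least $(3/8+\alpha x^2)/\sqrt2$ from the boundary of $\Omega$. The segment from $\omega$ to $z^+$ stays at distance at least $1/4$ from it. Cauchy's estimate, or the growth bound when $|z^+-\omega|>1$, gives
\[
\|F(z^+)-F(\omega)\|\le CN(\beta|z|+\alpha x^2),\qquad
\|\pa_xF(z^+)\|\le\frac{CN\alpha x|z^+|}{1+\alpha x^2}\le CN(\alpha x+\beta|z|).
\]
On $\Omega$ we have $|q_z(x)|+|q_z'(x)|\le C|z|^{-1/2}e^{-x^2/(4|z|)}$. Integrating in $x$, we see that one step of the recursion preserves analyticity and multiplies $N$ by at most $C(\alpha+\beta)$. Hence
\begin{equation}\label{Ftj}
\|F_{t,j}(z)\|\le C|z|(Cc_*\ep^2)^{j-t}.
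\end{equation}

Let $P_t(z)$ be the law of $(|X_t|,\dots,|X_n|)$ given $\sigma_t^2=z$, with $P_{n+1}=1$. It is given by $q_z(x)\,dx\,P_{t+1}(z^+)$. Adding and subtracting $P_{t+1}(\omega_{t+1})$ and using backward induction, we find
\[
P_t(z)=\sum_{j=t}^n\big(q^{\otimes(j-t+1)}*F_{t,j}(z)\big)\otimes P_{j+1}(\omega_{j+1}).
\]
Put $w_{i,j}=F_{i,j}(\omega_i)-1_{\{i=j\}}\delta_0$ for $i>1$, and $w_{1,j}=EF_{1,j}(\sigma_1^2)-1_{\{j=1\}}\delta_0$. Iterating the last display gives $P=q^{\otimes n}*\Xi_n$, where
\[
\Xi_0=\delta_0,\qquad \Xi_j=\Xi_{j-1}+\sum_{i=1}^j\Xi_{i-1}*w_{i,j}.
\]
Since $\sigma_1^2\ge\omega$ and $E\sigma_1^2=\omega/(1-\alpha-\beta)$, we have $E|\sigma_1^2-1|\le Cc_*\ep$. Step 1 and (\ref{Ftj}) therefore give $\|w_{i,j}\|\le(C\sqrt{c_*}\,\ep)^{j-i+1}$.

\emph{Step 3: the logarithm.} For $y$ with $y_t=0$ for all $t>j$, let $\ell_j(y)=j+1-\min\{t:y_t>0\}$, with $\ell_j(0)=0$. For measures carried by such points, define the submultiplicative norm
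\[
\|\mu\|_{(j)}=\int(4/\ep)^{\ell_j(y)}|\mu|(dy).
\]
We have $\Xi_j=\Xi_{j-1}*(\delta_0+\mu_j)$, where recursively
\[
\mu_j=\sum_{i=1}^jw_{i,j}*\prod_{l=i}^{j-1}(\delta_0+\mu_l)^{-1}.
\]
If $y$ is supported in $[i,j]$ and each $y^{(l)}$ in $[1,l]$ for $i\le l<j$, then $\ell_j(y+\sum_ly^{(l)})\le j-i+1+\sum_l\ell_l(y^{(l)})$. So if $\|\mu_l\|_{(l)}\le1/4$ for all $l<j$, the inverses exist and
\[
\|\mu_j\|_{(j)}\le\sum_{i\ge1}(8C\sqrt{c_*})^i\le\frac14,
\]
provided $c_*$ is small. By induction this holds for all $j$. The power series $\nu_j=\log(\delta_0+\mu_j)$ then satisfies $\|\nu_j\|_{(j)}\le1/2$.

Let $\nu=\sum_j\nu_j$, and let $\#y$ be the number of nonzero coordinates of $y$. If $y_t>0$, then $\ell_j(y)\ge\max(\#y,\,j-t+1)$. We conclude that $P=q^{\otimes n}*\exp(\nu)$ for a real measure $\nu$ satisfying, for every $t$,
\[
\int_{y_t>0}(2/\ep)^{\#y}\,|\nu|(dy)\le\sum_{j\ge t}2^{-(j-t+1)}\|\nu_j\|_{(j)}\le\frac12 .
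\]

\emph{Step 4: the outliers.} Let $(P^0,\nu^0)$ and $(P^1,\nu^1)$ correspond to $H_0$ and $H_1$. Let $\nu^1-\nu^0=\lambda^0-\lambda^1$ be the Jordan decomposition. Then
\[
P^0*\exp(\lambda^0)=P^1*\exp(\lambda^1).
\]
After normalization, the observed laws coincide if, under $H_i$, $V$ is the sum of the points of an independent Poisson process with intensity $\lambda^i$. It remains to verify {\bf A2}. For $\lambda=\lambda^i$, Step 3 gives $\int_{y_t>0}(2/\ep)^{\#y}\lambda(dy)\le1$.

Let $\tilde p_t$ be i.i.d.\ Bernoulli($\ep/2$), independent of everything else, and put $O_t=\max(\tilde p_t,1_{\{V_t>0\}})$. Let $\mathcal E$ be an event that specifies $O_1,\dots,O_{t-1}$. Adding a point $y$ with $y_t>0$ to the Poisson process has the same effect on these variables as conditioning on $\tilde p_i=1$ for all $i<t$ with $y_i>0$. This conditioning event has probability at least $(\ep/2)^{\#y-1}$. The Mecke formula for Poisson processes therefore gives
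\[
P(V_t>0,\ \mathcal E)\le\int_{y_t>0}(2/\ep)^{\#y-1}P(\mathcal E)\,\lambda(dy)\le\frac\ep2P(\mathcal E).
\]
Hence $P(O_t=1\,|\,O_1,\dots,O_{t-1})\le\ep$. By sequential coupling, there are i.i.d.\ Bernoulli($\ep$) variables $p_t\ge O_t$ such that $\{(p_t,V_t)\}$ is independent of $\{e_t\}$. Then $V_t=p_tZ_t$ with $Z_t=V_t$, which completes the proof. \hfill$\Box$

\vspace{1cm}
\noindent{\bf References}
\begin{description}
\item arXiv:2512.12946 (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. Preprint.
\item Carnero, M. A., Pe\~na, D. and Ruiz, E. (2007). Effects of outliers on the identification and estimation of GARCH models. {\it Journal of Time Series Analysis} {\bf 28}, 471--497.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
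\item Fox, A. J. (1972). Outliers in time series. {\it Journal of the Royal Statistical Society, Series B} {\bf 34}, 350--363.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it The Annals of Statistics} {\bf 50}, 303--323.
\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. {\it The Annals of Applied Probability} {\bf 1}, 126--166.
\item Hannan, E. J. (1979). The central limit theorem for time series regression. {\it Stochastic Processes and their Applications} {\bf 9}, 281--289.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. {\it Acta Mathematica} {\bf 131}, 207--248.
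\item Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. {\it Communications in Mathematical Physics} {\bf 103}, 491--498.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Lee, S. and Song, J. (2009). Minimum density power divergence estimator for GARCH models. {\it TEST} {\bf 18}, 316--341.
\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. {\it Advances in Neural Information Processing Systems} {\bf 34}. arXiv:2105.10417.
\item Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. {\it The Annals of Statistics} {\bf 14}, 781--818.
\item Muler, N. and Yohai, V. J. (2008). Robust estimates for GARCH models. {\it Journal of Statistical Planning and Inference} {\bf 138}, 2918--2940.
\item Paley, R. E. A. C. and Wiener, N. (1934). {\it Fourier Transforms in the Complex Domain}. American Mathematical Society, New York.
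\item Song, J. and Kang, J. (2019). Test for parameter change in the presence of outliers: the density power divergence based approach. arXiv:1907.00004.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. {\it Statistics} {\bf 21}, 169--184.
\item Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
\end{description}

\end{document}
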